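# Locating service centers with precedence constraints defined by a cone

Claude

*Autonomous unpublished manuscript*

**Abstract**

On the real line, the optimal value of the minmax location problem with precedence constraints is the largest optimal value of its two-customer subproblems. We ask how much of this separability survives when the centers lie in $\mathbb R^d$ and precedence is defined by a proper cone $K$. For $n$ equally weighted customers, and distances measured in an order unit norm of $K$, we study the worst ratio of the two values over all precedence graphs. There are three regimes. The ratio is $1$ if $K$ is simplicial, and exactly $n-1$ if $K$ is not polyhedral. For every other cone it is $\Omega(n^{1/3})$ and $O(n^{\alpha})$, where $\alpha<1$ and the implied constants depend on the cone and the norm. The exact exponent in this intermediate regime is left open; for a four-sided cone in $\mathbb R^3$ it is at most $1/2$. On acyclic graphs whose paths have at most $h$ arcs, the worst ratio is exactly $h$ for every nonsimplicial cone.

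## Introduction

Suppose that $n$ customers are placed at points $v_1,\dots,v_n$ of $\mathbb R^d$, and that customer $i$, of weight $w_i>0$, is to be given its own center $x_i$. Let $K\subset\mathbb R^d$ be a *proper* cone, that is, a closed, convex, pointed cone with nonempty interior. Write $x\le y$ if $y-x\in K$. Given a directed graph $G=(V,E)$ with $V=\{1,\dots,n\}$, we consider the model

$$
z^*=\min\Big\{\max_{i} w_i\|x_i-v_i\| \;:\; x_i\le x_j \text{ for all }(i,j)\in E\Big\}.\tag{1}
$$

Distances are measured in the order unit norm of a fixed interior point $e$ of $K$,

$$
\|x\|=\min\{t: -te\le x\le te\}.
$$

Any other norm changes the quantities below by bounded factors only.

For example, let a center be a pair $(s,t)$, consisting of a site and an opening time. Let an arc $(i,j)$ mean that a crew which opens center $i$, and then travels at unit speed, must be able to reach center $j$ in time to open it. Then $K=\{(s,t):|s|\le t\}$, where $|s|$ is the travel norm, and $e=(0,1)$ gives $\|(s,t)\|=|s|+|t|$. For sites on a line this cone is *simplicial*, that is, generated by a basis. In the rectilinear plane it has four sides, and in the Euclidean plane it is not polyhedral. Another example is the cone of positive semidefinite matrices with the spectral norm.

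Let $E^*$ be the set of pairs $(i,j)$, $i\ne j$, such that $G$ has a directed path from $i$ to $j$. For $(i,j)\in E^*$, let $z^*_{ij}$ be the optimal value for customers $i$ and $j$ alone, subject to $x_i\le x_j$. Every ball has a least and a greatest element, and therefore

$$
z^*_{ij}=\frac{\min\{t\ge0: v_i\le v_j+te\}}{1/w_i+1/w_j}.
$$

Put $\bar z=\max\{z^*_{ij}:(i,j)\in E^*\}$. Clearly $\bar z\le z^*$, and $\bar z=0$ implies $z^*=0$.

Kaufman and Tamir [10, Theorem 3] proved the *separability property* $z^*=\bar z$ for $d=1$, and based their algorithms on it; see also Ubhaya [16]. Faster algorithms for the line appear in [11, 15]. With equal weights, separability says that an approximately monotone real function is uniformly close to a monotone one. Stability results of this kind are given in [8], and for maps between lattices in [3]. Multivariate isotonic regression has been studied under least squares and the coordinatewise order [14]. We know of no earlier estimate of $z^*/\bar z$ for a general cone.

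With arbitrary weights this ratio is unbounded for every nonsimplicial cone, already for five customers (see the last section). Unless stated otherwise, we therefore take all $w_i=1$. Then $\bar z=\delta/2$, where the *violation* $\delta$ is the least nonnegative number such that

$$
v_i\le v_j+\delta e\qquad\text{for all }(i,j)\in E^*.\tag{2}
$$

For $n\ge2$, let $\rho(K,n)$ be the supremum of $z^*/\bar z$ over all instances with at most $n$ customers and $\bar z>0$. Our goal is to prove that

$$
\begin{array}{ll}
\rho(K,n)=1 & \text{if $K$ is simplicial,}\\[2pt]
c\,n^{1/3}\le\rho(K,n)\le C\,n^{\alpha}\quad & \text{if $K$ is polyhedral but not simplicial,}\\[2pt]
\rho(K,n)=n-1 & \text{if $K$ is not polyhedral,}
\end{array}\tag{3}
$$

where $c,C>0$ and $\alpha<1$ depend only on $K$ and $e$. The three versions of the crew example thus fall into three different regimes. Most of the work is in the upper bound $Cn^\alpha$, which holds for every precedence graph.

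## The constructions

Let $B$ be the set of linear functionals $\varphi$ that are nonnegative on $K$ and satisfy $\varphi(e)=1$. It is a compact convex set of dimension $d-1$, and

$$
K=\{x:\varphi(x)\ge0\text{ for all }\varphi\in B\},\qquad \|x\|=\max_{\varphi\in B}|\varphi(x)|.
$$

The cone is polyhedral if and only if $B$ is a polytope, and simplicial if and only if $B$ is a simplex. The dual norm is denoted by $\|\cdot\|_*$. We begin with the bounds that our constructions will match.

**Lemma 1.** (a) *If $K$ is simplicial, then $z^*=\bar z$, even with arbitrary weights.*

(b) *If $G$ is acyclic and its paths have at most $h$ arcs, then $z^*\le h\bar z$.*

(c) *For every graph, $z^*\le(n-1)\bar z$.*

**Proof.** (a) Use the $d$ vertices of $B$ as coordinates. The order becomes coordinatewise and the norm becomes the maximum norm. Hence (1) and its two-customer subproblems split into $d$ problems on the line, and [10, Theorem 3] applies to each.

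(b) Let $\ell(i)$ be the number of arcs on a longest path ending at $i$. By (2), the points $x_i=v_i+(\ell(i)-h/2)\delta e$ are feasible.

(c) Let $s$ be the largest size of a strong component. Replace each strong component by one customer at its centroid. Two points in the same component are at distance at most $\delta$, so each is within $(1-1/s)\delta$ of the centroid. Averaging (2) shows that the new instance has violation at most $\delta$. It is acyclic and has at most $n-s+1$ customers. If its optimal value is $z'$, then

$$
z^*\le (1-1/s)\delta+z'.\tag{4}
$$

By (b), $z^*\le\big(2(1-1/s)+n-s\big)\bar z\le(n-1)\bar z$. □

By Straszewicz's theorem [13, Theorem 18.6], $B$ is the closed convex hull of its exposed points. Hence $B$ has at least $d+1$ exposed points if $K$ is not simplicial, and infinitely many if $K$ is not polyhedral.

If $\varphi_a$ is exposed, there is a vector $u_a$ such that $\varphi_a(u_a)=0$ and $\varphi(u_a)>0$ for every other $\varphi\in B$. Given finitely many distinct exposed points, the compactness of $B$ lets us scale these vectors so that

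$$
u_a\in K,\qquad \varphi_a(u_a)=0,\qquad u_a+u_b\ge2e\quad(a\ne b).
$$

In both constructions, every arc $(i,j)$ has a label $a$ and satisfies $v_j-v_i=u_a-e$, and consecutive arcs have different labels. Along a path of $\ell$ arcs, $v$ then increases by at least $(2\lfloor \ell/2\rfloor-\ell)e\ge-e$. Thus $\delta\le1$ and $z^*/\bar z\ge2z^*$. On the other hand, if $x$ is an optimal solution and $y_i=x_i-v_i$, then

$$
\varphi_a(y_j-y_i)\ge1\qquad\text{for every arc $(i,j)$ with label $a$.}\tag{5}
$$

**Proposition 2.** *If $K$ is not polyhedral, then $z^*/\bar z$ can be arbitrarily close to $n-1$ on a directed path with $n$ nodes.*

**Proof.** Given $\eta>0$, choose distinct exposed points with $\|\varphi_1-\varphi_2\|_*\le\eta$. Label the arcs alternately $1$ and $2$, and define the points $v_i$ accordingly. By (5), $\varphi_1(y_{i+1}-y_i)\ge1-2\eta z^*$ for all $i<n$. Summation gives $2z^*\ge(n-1)(1-2\eta z^*)$, and so $2z^*\ge (n-1)/(1+(n-1)\eta)$. □

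A polytope does not have arbitrarily close vertices, so the next construction averages the inequalities (5) instead. It uses a layered grid, of the kind used for shortcut lower bounds in [9]. A relation between two groups of points of a cone is also the witness of nonsimpliciality in [2].

**Proposition 3.** *Suppose that $K$ is not simplicial. For all integers $h\ge1$ and $N\ge2$, there is an acyclic instance with at most $(h+1)N^{d-1}$ customers, paths of at most $h$ arcs, $\delta\le1$, and*

$$
2z^*\ge \frac{h(N-1)}{N+h}.
$$

**Proof.** Take $d+1$ exposed points $\varphi_1,\dots,\varphi_{d+1}$. By Radon's theorem, their indices can be partitioned into nonempty sets $A_0,A_1$ such that the two corresponding convex hulls have a common point $\bar\varphi$. Write $A_t$ for $A_{t\bmod 2}$.

The nodes are the pairs $(t,p)$ with $0\le t\le h$ and $p\in\{0,\dots,N-1\}^{d+1}$, and

$$
v_{(t,p)}=\sum_a p_au_a-te.
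$$

Whenever $t<h$, $a\in A_t$ and $p_a<N-1$, there is an arc with label $a$ from $(t,p)$ to $(t+1,p+\mathbf 1_a)$. Here $\mathbf 1_a$ is the $a$th unit vector.

Let $\bar y_t$ be the average of $y_{(t,p)}$ over all $p$. Fix $t<h$ and $a\in A_t$, and read $p+\mathbf 1_a$ modulo $N$. The number $\varphi_a(y_{(t+1,p+\mathbf 1_a)}-y_{(t,p)})$ is at least $1$ if $p_a<N-1$, and at least $-2z^*$ otherwise. Therefore

$$
\varphi_a(\bar y_{t+1}-\bar y_t)\ge1-\frac{1+2z^*}{N}.
$$

By taking a convex combination over $a\in A_t$, we may replace $\varphi_a$ by $\bar\varphi$. Summing over $t$ gives $2z^*\ge h-h(1+2z^*)/N$, which is the required inequality.

The numbers $\sum_{a\in A_0}p_a-\lceil t/2\rceil$ and $\sum_{a\in A_1}p_a-\lfloor t/2\rfloor$ are constant along arcs. Each weak component thus has at most $N^{d-1}$ nodes for each $t$. Keep only a component with the largest optimal value. □

Letting $N\to\infty$, we obtain the following from the lemma and the two propositions.

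**Theorem 4.** *If $K$ is not simplicial and $h\ge1$, the supremum of $z^*/\bar z$ over equally weighted acyclic instances whose paths have at most $h$ arcs is exactly $h$. If $K$ is not polyhedral, then $\rho(K,n)=n-1$.*

## The polyhedral case

In this section $K$ is polyhedral, and $\varphi_1,\dots,\varphi_k$ are the vertices of $B$. The letter $C$ denotes constants depending only on $K$ and $e$, which may change from line to line. For $Z\subseteq\{1,\dots,k\}$, define the face

$$
F_Z=\{x\in K:\varphi_a(x)=0\text{ for all }a\in Z\}.
$$

If $Z\neq\emptyset$, its dimension is less than $d$. It is known that a polyhedral cone can be projected onto each of its faces [4]. We need this fact with some estimates.

**Lemma 5.** *For every $Z$ there are a linear map $T_Z$ and a vector $\xi_Z$ with the following properties.*

(a) *$T_ZK\subseteq F_Z$, the map $T_Z$ is the identity on $F_Z$, and $\|u-T_Zu\|\le C\sum_{a\in Z}\varphi_a(u)$ for $u\in K$.*

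(b) *Let $\tau>0$ and $u\in K$. Suppose that $\varphi_a(u)\le\tau$ for $a\in Z$, and $\varphi_a(u)\ge\tau/2$ for $a\notin Z$. Then $Y=u-T_Zu+\tau\xi_Z$ satisfies*

$$
\min\{\varphi_a(u),\tau\}\le\varphi_a(Y)\le C\min\{\varphi_a(u),\tau\}\qquad\text{for all }a.
$$

*In particular, $\|Y\|\le C\tau$.*

**Proof.** Let $\bar Z\supseteq Z$ consist of the indices $a$ such that $\varphi_a$ vanishes on $F_Z$. Choose $\xi\in F_Z$ with $\varphi_a(\xi)\ge1$ for all $a\notin\bar Z$. Let $\pi$ be a linear projection whose kernel is the span of $F_Z$, and put $\psi=\sum_{a\in Z}\varphi_a$.

The cone $K$ has finitely many generators, and $\pi$ vanishes on each generator on which $\psi$ vanishes. Hence there is $C_1$ such that $\|\pi u\|\le C_1\psi(u)$ on $K$. Define

$$
T_Zu=u-\pi u+C_1\psi(u)\xi .
$$

For $u\in K$ we have $\varphi_a(T_Zu)=0$ if $a\in\bar Z$, and $\varphi_a(T_Zu)\ge0$ otherwise. Thus $T_Zu\in F_Z$. The remaining assertions of (a) follow from the formula.

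In (b), part (a) gives $\|u-T_Zu\|\le C_2\tau$ for a constant $C_2$. Put $\xi_Z=(C_2+1)\xi$. Then $\varphi_a(Y)=\varphi_a(u)$ for $a\in\bar Z$, and $\varphi_a(Y)\ge\tau$ for $a\notin\bar Z$. This proves the lower bound, and also the upper bound for $a\in Z$. For $a\notin Z$, use $\|Y\|\le C\tau$ and $\min\{\varphi_a(u),\tau\}\ge\tau/2$. □

**Proposition 6.** *If $K$ is polyhedral and not simplicial, then $\rho(K,n)\ge cn^{1/3}$ for some $c>0$.*

**Proof.** We show by induction on $d$ that, for every $h$, there is an acyclic instance with at most $(h+1)(h+2)^2$ customers, $\delta\le1$, and $z^*\ge c'h$. Here $c'>0$ depends only on $K$ and $e$. Necessarily $d\ge3$. For $d=3$, use Proposition 3 with $N=h+2$.

Let $d\ge4$. A polytope of dimension at least three whose facets and vertex figures are all simplices is itself a simplex [6, §12]. Applying this to a cross-section of $K$, we obtain one of two cases.

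(I) Some facet $F_Z$ is not simplicial. Take an instance for the cone $F_Z$ in its span, with an order unit $e'\le e$. It has violation at most $1$ for $K$ as well. If $x$ is feasible for $K$, then the points $T_Zx_i$ are feasible for $F_Z$, and $T_Zx_i-v_i=T_Z(x_i-v_i)$. Thus the optimal value for $F_Z$ is at most $Cz^*$.

(II) For some extreme ray, generated by $\xi$, the image $PK$ under the quotient map $P:\mathbb R^d\to\mathbb R^d/\mathbb R\xi$ is a nonsimplicial proper cone. Take an instance for $PK$ with order unit $Pe$, and number its nodes so that $i<j$ on every arc. Choose preimages $v_i$ of its points. Then $v_j-v_i+e\in K+\mathbb R\xi$ for $(i,j)\in E^*$. For large $t$, the points $v_i+it\xi$ therefore have violation at most $1$. The map $P$ preserves feasibility and does not increase distances, so the optimal value is at least that of the instance for $PK$. □

We turn to the upper bound. By (4) and scaling, it suffices to consider acyclic instances with $\delta=1$. Write $i\prec j$ if $(i,j)\in E^*$, and $i\preceq j$ if equality is also allowed.

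A *flow* assigns a number $f_{ija}\ge0$ to each pair $i\prec j$ and each *type* $a\in\{1,\dots,k\}$. The triples $(i,j,a)$ with $f_{ija}>0$ are its *links*. Its *size* is $M=\sum f_{ija}$, and its *imbalance* at $i$ is the functional

$$
\mu_i=\sum_{j,a}f_{ija}\varphi_a-\sum_{j,a}f_{jia}\varphi_a.
$$

We call $(v,f)$ a *tight pair* if $\sum_i\|\mu_i\|_*\le1$ and

$$
\varphi_a(v_i-v_j)\le1\quad\text{for all } i\prec j \text{ and all } a,\quad\text{with equality on every link.}\tag{6}
$$

**Lemma 7.** *For every acyclic instance with $\delta=1$, there is a tight pair on the same graph, possibly with different points $v_i$, whose size is at least $z^*$.*

**Proof.** By linear programming duality, $z^*$ is the maximum of

$$
\sum f_{ija}\varphi_a(v_i-v_j)=\sum_i\mu_i(v_i)
$$

over flows with $\sum_i\|\mu_i\|_*\le1$. Fix the imbalances of a maximizer. Since $\delta=1$, every flow with these imbalances has size at least $z^*$. Choose one of minimum size. For this second linear program, dual feasibility and complementary slackness give points satisfying (6). □

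Fix a tight pair. For every $Q\subseteq V$ and all vectors $X_i$, $i\in Q$, the definition of $\mu_i$ gives

$$
\sum_{\text{inside }Q}f_{ija}\varphi_a(X_i-X_j)+\sum_{\text{leaving }Q}f_{ija}\varphi_a(X_i)
=\sum_{\text{entering }Q}f_{ija}\varphi_a(X_j)+\sum_{i\in Q}\mu_i(X_i).\tag{7}
$$

We will choose bounded vectors $X_i$ for which the first sum is nonnegative, in the spirit of the multiplier estimates for wave equations [12].

If types are ignored, $f$ is an ordinary acyclic flow with net outflow $\mu_i(e)$ at $i$. Decompose it into weighted paths of links, called *routes*, so that the total weight starting or ending at $i$ is $|\mu_i(e)|$. The routes have total weight at most $1/2$. For $Q\subseteq V$ define:

- $m(Q)$, the total weight of the routes that visit $Q$;
- $M(Q)$, the total flow on the links inside $Q$;
- $\nu(Q)=\sum_{i\in Q}\|\mu_i\|_*$.

A set $Q$ is *convex* if $i,j\in Q$ and $i\preceq l\preceq j$ imply $l\in Q$. Every *interval* $[p,q]=\{i:p\preceq i\preceq q\}$ is convex. A route enters a convex set at most once and leaves it at most once. The entering flow and the leaving flow are then each at most $m(Q)$.

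Let $\sigma\ge2$ be an upper bound on the optimal values of the instances on $G$ with points $T_Zv_1,\dots,T_Zv_n$, for all $Z\ne\emptyset$. These instances have lower dimension, and we will bound $\sigma$ by induction. Let $x^Z$ be their optimal solutions, and put $r^Z_i=T_Zv_i-x_i^Z$. Then $\|r_i^Z\|\le\sigma$. The vectors

$$
X_i=v_i-T_Zv_i+r^Z_i+\text{(any fixed vector)}\tag{8}
$$

differ from $v_i-x_i^Z$ by a constant. By (6), they satisfy $\varphi_a(X_i-X_j)\ge1$ on every link. For $Z=\emptyset$ we put $r^Z_i=0$. In that case $T_Z$ is the identity, and the vectors (8) are all equal.

For an interval $R=[p,q]$, write

$$
u_i=v_i-v_p+e,\qquad b(R)=v_q-v_p+2e.
$$

By (6), $0\le u_i\le b(R)$ for all $i\in R$. We first show that an interval containing much flow is long in every coordinate.

**Lemma 8.** *For every interval $R$ and every $a$, we have $M(R)\le C\big(\varphi_a(b(R))+\sigma\big)$.*

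**Proof.** Take $Z=\{a\}$ and $X_i=u_i-T_Zu_i+r_i^Z$, which has the form (8). By Lemma 5(a), $\|X_i\|\le C\varphi_a(b(R))+\sigma$ on $R$. Now (7) gives $M(R)\le(2m(R)+\nu(R))\max_{i\in R}\|X_i\|$, and $2m(R)+\nu(R)\le2$. □

Next, for $S\subseteq R$ and $\tau>0$, put

$$
\operatorname{Out}(S)=\sum_{\text{leaving }S}f_{ija}\min\{\varphi_a(u_i),\tau\},\qquad
\operatorname{In}(S)=\sum_{\text{entering }S}f_{ija}\min\{\varphi_a(u_j),\tau\}.
$$

The truncation at $\tau$ limits the effect of a small amount of flow that enters very far from $v_p$.

**Lemma 9.** *For every interval $R=[p,q]$ and every $\tau\ge\sigma$,*

$$
\operatorname{Out}(R)\le C\big(\operatorname{In}(R)+\tau\nu(R)+\sigma m(R)\big).
$$

**Proof.** For $i\in R$, let

$$
Z(i)=\{a:\varphi_a(u_l)\le\tau\text{ for all }l\in[p,i]\}.
$$

If $i\preceq j$, then $Z(i)\supseteq Z(j)$. Hence the sets $S_Z=\{i\in R:Z(i)=Z\}$ are convex, and they partition $R$. If $a\notin Z(i)$, then (6) gives $\varphi_a(u_i)\ge\tau-1\ge\tau/2$. Lemma 5(b) therefore applies to $u_i$ for each $i\in S_Z$.

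Use (7) on $S_Z$ with $X_i=u_i-T_Zu_i+\tau\xi_Z+r_i^Z$. These vectors have the form (8), so the first sum is nonnegative. Also $\|X_i\|\le C\tau$. By Lemma 5(b) and $\|r_i^Z\|\le\sigma$,

$$
\operatorname{Out}(S_Z)\le C\operatorname{In}(S_Z)+C\tau\nu(R)+2\sigma m(R).
$$

A link $(i,j,a)$ entering $S_Z$ either enters $R$ or leaves some $S_{Z'}$ with $Z'\supsetneq Z$. In the latter case $\varphi_a(u_j)=\varphi_a(u_i)-1$. Consequently

$$
\operatorname{In}(S_Z)\le \operatorname{In}(R)+\sum_{Z'\supsetneq Z}\operatorname{Out}(S_{Z'}).
$$

There are only $2^k$ sets $Z$. Induction in order of decreasing $|Z|$ gives the required bound for each $\operatorname{Out}(S_Z)$. Finally, $\operatorname{Out}(R)\le\sum_Z\operatorname{Out}(S_Z)$. □

The main step shows that a long sequence of intervals, each containing much flow, cannot all be visited by nearly the same routes when the imbalance is small.

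**Lemma 10.** *There are a positive integer $L$ and numbers $0<\varepsilon\le1/4$ and $\Lambda>0$, depending only on $K$ and $e$, with the following property. Let*

$$
p_0\preceq q_0\prec p_1\preceq q_1\prec\dots\prec p_{L+1}\preceq q_{L+1},
$$

*and put $Q_s=[p_s,q_s]$ and $Q=[p_0,q_{L+1}]$. If $M(Q_s)\ge\Lambda\sigma$ for all $s$ and $\nu(Q)\le\varepsilon m(Q)$, then $m(Q_s)<(1-\varepsilon)m(Q)$ for some $s$.*

**Proof.** The constants $C$ in this proof do not depend on $L,\varepsilon,\Lambda$. Put $m=m(Q)>0$, and suppose that $m(Q_s)\ge(1-\varepsilon)m$ for all $s$.

*Step 1. A short interval.* By Lemma 8, we can choose $\Lambda$, in terms of $\varepsilon$, so that $b(Q_s)\ge(2\sigma/\varepsilon)e\ge8e$ for all $s$. Let $D=v_{p_{L+1}}-v_{q_0}$. By (6),

$$
D\ge\sum_{s=1}^Lb(Q_s)-(3L+1)e\ge\frac12\sum_{s=1}^Lb(Q_s)\ge\frac\sigma\varepsilon\, e.
$$

Hence $\sum_{s=1}^L\sum_a\varphi_a(b(Q_s))/\varphi_a(D)\le2k$. We may therefore fix $s\in\{1,\dots,L\}$ such that $b=b(Q_s)$ satisfies

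$$
b\le\eta D,\qquad \eta=2k/L.\tag{9}
$$

Let $\lambda_a$ be the flow of type $a$ entering $Q_s$. The routes starting in $Q_s$ have weight at most $\nu(Q)$, so

$$
m/2\le(1-2\varepsilon)m\le\sum_a\lambda_a\le m.\tag{10}
$$

*Step 2. A comparison.* Fix $\tau\ge\sigma$. For $\gamma\in\mathbb R^k_+$ and $u\in K$, define

$$
g(\gamma,u)=\sum_a\gamma_a\min\{\varphi_a(u),\tau\}.
$$

This function is nondecreasing and subadditive in $u$. Take $Y$ from Lemma 5(b), with $Z=\{a:\varphi_a(u)\le\tau\}$. For all $\gamma,\gamma'\in\mathbb R^k_+$ we obtain

$$
g(\gamma,u)\le\sum_a\gamma_a\varphi_a(Y)\le Cg(\gamma',u)+C\tau\Big\|\sum_a(\gamma_a-\gamma'_a)\varphi_a\Big\|_*.\tag{11}
$$

*Step 3. The flow on either side of $Q_s$.* Put $U^+=v_{p_{L+1}}-v_{p_s}$ and $U^-=v_{q_s}-v_{q_0}$. Both are at least $b-3e\ge0$, and $U^++U^-=D+b-2e\ge D$.

Consider $R=[p_s,q_{L+1}]$, with $u_i=v_i-v_{p_s}+e$. Every link entering $Q_s$ enters $R$, and $u_j\le b$ at its head. A route that visits $Q_s$ has its first node of $R$ in $Q_s$. The other links entering $R$ are thus used only by routes that visit $Q$ and miss $Q_s$, and they carry a total flow of at most $\varepsilon m$. It follows that

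$$
\operatorname{In}(R)\le g(\lambda,b)+\varepsilon\tau m.
$$

Similarly, every link leaving $Q_{L+1}$ leaves $R$, and $u_i\ge U^+$ at its tail. The other links leaving $R$ carry a total flow of at most $\varepsilon m$. If $\gamma_a$ is the flow of type $a$ leaving $Q_{L+1}$, then $\operatorname{Out}(R)\ge g(\gamma,U^+)$. Moreover, (7) on $R$ with constant vectors gives $\|\sum_a(\lambda_a-\gamma_a)\varphi_a\|_*\le3\varepsilon m$. By (11) and Lemma 9,

$$
g(\lambda,U^+)\le C\big(g(\lambda,b)+(\varepsilon\tau+\sigma)m\big).\tag{12}
$$

Reversing all arcs and links, and replacing $v$ by $-v$, gives a tight pair for which the same $\sigma$ is valid. Hence (12) also holds with $U^-$ in place of $U^+$ and $\lambda'$ in place of $\lambda$, where $\lambda'_a$ is the flow of type $a$ leaving $Q_s$. By (7) on $Q_s$, we have $\|\sum_a(\lambda_a-\lambda'_a)\varphi_a\|_*\le\varepsilon m$. Thus (11) lets us replace $\lambda'$ by $\lambda$ on both sides. Adding the two estimates, we obtain a constant $C_0$, depending only on $K$ and $e$, such that

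$$
g(\lambda,D)\le C_0\big(g(\lambda,b)+(\varepsilon\tau+\sigma)m\big)\qquad\text{for all }\tau\ge\sigma.\tag{13}
$$

*Step 4. The contradiction.* Number the types so that $\varphi_1(D)\ge\dots\ge\varphi_k(D)$. Apply (13) with $\tau=\varphi_a(D)\ge\sigma/\varepsilon$. The left side is at least $\lambda_a\tau$. By (9) and (10), $g(\lambda,b)\le\tau(\lambda_1+\dots+\lambda_{a-1}+\eta m)$. Therefore

$$
\lambda_a\le C_0\big(\lambda_1+\dots+\lambda_{a-1}+(\eta+2\varepsilon)m\big),\qquad a=1,\dots,k.
$$

By induction, $\sum_a\lambda_a\le(1+C_0)^k(\eta+2\varepsilon)m$. Choose $L$ and $\varepsilon$ so that $(1+C_0)^k(2k/L+2\varepsilon)<1/2$. This contradicts (10). □

**Proposition 11.** *If $K$ is polyhedral, then $\rho(K,n)\le Cn^\alpha$ for some $\alpha<1$.*

**Proof.** We use induction on $d$; the case $d=1$ is Lemma 1(a). By (4) and Lemma 7, it suffices to bound the size $M>0$ of a tight pair on $n$ nodes.

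For $Z\ne\emptyset$, the points $T_Zv_i$ lie in the span of $F_Z$, and $T_Zv_j-T_Zv_i+T_Ze\in F_Z$ whenever $i\prec j$. They form an instance with bounded violation for the lower-dimensional cone $F_Z$. (If $F_Z=\{0\}$, they are all zero.) By induction, we can take $\sigma\le Cn^\beta$ for some $0\le\beta<1$.

We have $M\le\sum_i m(\{i\})\le n/2$. Put $\theta=M/(2n)\le1/4$, and call a node $i$ *heavy* if $m(\{i\})\ge\theta$. The sum of $m(\{i\})$ over the heavy nodes is at least $M/2$. Since the routes have total weight at most $1/2$, some route contains at least $M$ heavy nodes.

List these nodes in order. A *segment* is a set of consecutive members of the list, and its interval extends from its first member to its last. Disjoint segments have disjoint intervals. A route that visits $t$ nodes of an interval uses $t-1$ links inside it. Hence the interval $I$ of a segment with $N$ members satisfies

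$$
m(I)\ge\theta,\qquad M(I)=\sum_{i\in I}m(\{i\})-m(I)\ge N\theta-\tfrac12.\tag{14}
$$

With the constants of Lemma 10, define

$$
J=\Big\lceil\frac1{\varepsilon\theta}\Big\rceil,\qquad
N_0=\Big\lceil\frac{\Lambda\sigma+1}{\theta}\Big\rceil,\qquad
\ell=\Big\lceil\frac{\ln(1/\theta)}{\varepsilon}\Big\rceil .
$$

Suppose that $M\ge J(L+2)^\ell N_0$. Take $J$ disjoint segments with $(L+2)^\ell N_0$ members each. The interval $I$ of one of them has $\nu(I)\le1/J\le\varepsilon\theta$.

Split this segment into $L+2$ equal segments. By (14), Lemma 10 applies, and the interval of one part has an $m$-value below $(1-\varepsilon)m(I)$. Continue with that part. The bound $\nu\le\varepsilon\theta$ is inherited, and all the parts in the first $\ell$ splittings have at least $N_0$ members, so the lemma applies each time. We end with a segment whose interval has $m$-value at most $(1-\varepsilon)^\ell/2<\theta$, contrary to (14).

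Thus $M<J(L+2)^\ell N_0\le C\sigma\theta^{-\kappa}$, where $\kappa=2+\varepsilon^{-1}\ln(L+2)$. Substituting $\theta=M/(2n)$ gives $M^{1+\kappa}\le Cn^{\beta+\kappa}$. We may take $\alpha=(\beta+\kappa)/(1+\kappa)<1$. □

Combining Lemma 1, Theorem 4, and Propositions 6 and 11, we arrive at our main result.

**Theorem 12.** *For equal weights, the classification* (3) *holds for every proper cone $K\subset\mathbb R^d$ and every order unit norm. In particular, $\rho(K,n)$ is bounded if and only if $K$ is simplicial, and $\rho(K,n)=o(n)$ if and only if $K$ is polyhedral.*

## Generalizations and concluding comments

The exponent supplied by Proposition 11 is close to $1$. For the rectilinear crew example, a better one follows by counting crossings of two families of paths. The idea is that of Bony's interaction functional for discrete velocity gases [5].

**Theorem 13.** *If a proper polyhedral cone $K\subset\mathbb R^3$ has four facets, then $\rho(K,n)=O(\sqrt n)$.*

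**Proof.** All such cones are linearly isomorphic, and the choice of $e$ affects only the constant. We may therefore assume that $\varphi_1+\varphi_3=\varphi_2+\varphi_4$. Up to a multiple, this is the only linear relation among the four functionals.

Consider a tight pair. By (6), no node has both an entering and a leaving link of the same type. Let $b_{ia}$ be the net outflow of type $a$ at $i$. Since $\mu_i=\sum_ab_{ia}\varphi_a$, there are a constant $C_1$ and numbers $t_i$ such that

$$
|b_{ia}-(-1)^at_i|\le C_1\|\mu_i\|_*,\qquad a=1,\dots,4.
$$

Call $i$ *regular* if $|t_i|>2C_1\|\mu_i\|_*$. At a regular node, either types $1,3$ leave and types $2,4$ enter, or conversely. Each of the four amounts lies between $|t_i|/2$ and $3|t_i|/2$. Therefore

$$
M\le 12C_1+3\sum_{i\text{ regular}}|t_i|.
$$

The links of types $1,2$ form an ordinary flow with net outflows $b_{i1}+b_{i2}$, and $\sum_i|b_{i1}+b_{i2}|\le2C_1$. Decompose this flow into *red* paths of total weight at most $C_1$. Decompose the links of types $3,4$ into *blue* paths in the same way.

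Put $\psi=\varphi_4-\varphi_1=\varphi_3-\varphi_2$. On a link $(i,j,1)$ we have $\psi(v_j-v_i)=\varphi_4(v_j-v_i)+1\ge0$. If $i$ is regular, there is a link $(l,i,4)$. Then $\varphi_4(v_j-v_i)=\varphi_4(v_j-v_l)+1\ge0$, and so $\psi(v_j-v_i)\ge1$. The other three types are treated in the same way. Thus $\psi(v)$ is nondecreasing along red paths and nonincreasing along blue paths, and it changes strictly whenever a path leaves a regular node.

A red path and a blue path consequently share at most one regular node. The paths of each color through a regular node $i$ have weight at least $|t_i|/2$. Counting pairs of paths gives $\sum_{i\text{ regular}}t_i^2/4\le C_1^2$. By the Cauchy–Schwarz inequality, $M=O(\sqrt n)$. Lemma 7 and (4) complete the proof. □

Larger subproblems do not restore separability. By Lemma 1(c), any $q$ customers, with the constraints that $E^*$ induces on them, have optimal value at most $(q-1)\bar z$. For a nonsimplicial cone, there is therefore no fixed $q$ such that the subproblems on $q$ customers bound $z^*$ within a constant factor. This contrasts with the Lipschitz selection problem for compact convex sets of bounded dimension, where such a finiteness principle does hold [7].

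We next justify the restriction to equal weights. A proper cone in $\mathbb R^d$ has the Riesz interpolation property only if it is simplicial [1]. For any other cone, there are points $v_1,v_2\le v_3,v_4$ such that no $x$ satisfies $v_1,v_2\le x\le v_3,v_4$. Give these four customers weight $1$. Add a customer $v_5=0$ of weight $\eta$, and the arcs $(1,5),(2,5),(5,3),(5,4)$. Then $\bar z=O(\eta)$, while compactness shows that $z^*$ is bounded away from zero as $\eta\to0$. Together with Lemma 1(a), this shows that for $n\ge5$ the worst weighted ratio is $1$ for simplicial cones and infinite for all others.

We have not determined the exact growth of $\rho(K,n)$ in the intermediate regime. Even for the four-sided cone, a gap remains between $n^{1/3}$ and $n^{1/2}$. We also do not know whether a single exponent $\alpha<1$ serves for all polyhedral cones.
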